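\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\Vcal{\mathcal V}
\def\bE{\mathbb E}
\def\bI{\mathbb I}
\def\bR{\mathbb R}

\begin{document}

\title{\bf A short proof of universal consistency for causal nearest neighbor regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal $k$-nearest neighbor regime selects a treatment by comparing weighted outcomes among the $k$ most similar patients. Zhou and Kosorok (2017) showed that it is universally weakly consistent when $k\to\infty$ and $k/n\to0$, and strongly consistent if in addition the outcome is bounded or $k/\log n\to\infty$. We obtain all three statements from one short argument. The value of a regime converges as soon as the regression estimates converge in measure over the covariate space. Such convergence follows by squeezing the nearest neighborhood between two nonrandom balls. The argument also gives more: the regime is strongly consistent for every integrable outcome, without the condition $k/\log n\to\infty$.
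\end{abstract}

\section{Introduction}
A central task in precision medicine is to learn from data which treatment suits which patient. Two common approaches are to estimate the mean outcome under each treatment \citep{Qian2011} and to solve a weighted classification problem \citep{Zhao2012}. \citet{Zhou2017} introduced the causal $k$-nearest neighbor regime, which estimates all the mean outcomes by inverse probability weighting in one neighborhood of the patient. Their main result, Theorem 2.2 of that paper, states that this regime is universally consistent.

Their proof has three stages, each adapted from nearest neighbor regression. Weak consistency follows \citet{Stone1977}. Strong consistency for bounded outcomes follows \citet{Devroye1985} and \citet{Zhao1987}, as presented in \citet[Chapter 11]{Devroye1996}. Strong consistency for unbounded outcomes follows \citet{Devroye1994}. This last stage bounds, simultaneously for all observations, the probability of the random region in which an observation is among the $k$ nearest neighbors. That bound is the source of the condition $k/\log n\to\infty$. To our knowledge, no simpler route has appeared since. \citet{Kumari2024} use the classical argument for bounded responses in metric spaces, and \citet{Gyorfi2026} quote the result for integrable responses with the logarithmic condition.

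In this article, we replace the three stages by one. The earlier proof bounds the loss in value by the $L_1$ error of the regression estimates, and this asks for more than is needed. However wrong the estimates are at a point, the loss there is at most the gap between the best and the worst treatment, which is a fixed integrable function. We may therefore ignore any set of covariate values whose probability tends to zero. Outside such a set, the $k$ nearest neighbors lie between two nonrandom balls of probabilities $(1\pm\delta)k/n$. An average over a nonrandom ball is a sum of independent terms, and the ordinary strong law of large numbers controls its unbounded part. No probability estimate for a random neighborhood is required.

The tools themselves are old. Balls of fixed probability, their covering bound and the use of concentration come from the work on bounded responses cited above, and the cones behind the covering bound are due to \citet{Stone1977}. Truncation combined with the strong law is the method of \citet{Gyorfi1991}. Bracketing a nearest neighbor radius by two nonrandom radii goes back to \citet{Moore1977} and \citet{Collomb1980}; related comparisons with balls of fixed probability appear in \citet{Chaudhuri2014} and \citet{Gyorfi2026}. Our contribution is to work with convergence in measure, which allows the whole analysis, including truncation, to be done on the nonrandom balls.

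\section{Methods}
\subsection{Causal nearest neighbor rules}
We use the setting of \citet{Zhou2017}. A patient has covariates $X\in\bR^p$ with law $\mu$, receives a treatment $A\in\{1,\ldots,L\}$, and has a real outcome $R$, larger values being better. The assignment probabilities $\pi_\ell(x)=P(A=\ell\mid X=x)$ are known. Write $m_\ell(x)=\bE(R\mid X=x,A=\ell)$. Under the usual causal assumptions of consistency, positivity and no unmeasured confounders, $m_\ell$ is the conditional mean of the potential outcome $R^*(\ell)$. A regime is a measurable map $d$ from covariates to treatments, and its value is
\begin{equation*}
\Vcal(d)=\bE\{R^*(d(X))\}=\int m_{d(x)}(x)\,\mu(dx).
\end{equation*}
The value is largest for the Bayes regime $d^*(x)=\mathrm{argmax}_\ell\, m_\ell(x)$.

The data are the first $n$ terms of a sequence $(X_i,A_i,R_i)$, $i\geq1$, of independent copies of $(X,A,R)$. Let $k=k_n$, and let $N_n(x)$ be the set of indices of the $k$ observations nearest to $x$ in Euclidean distance, with ties resolved by index. The causal $k$-nearest neighbor regime is
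\begin{equation}\label{eq:rule}
d_n^{CNN}(x)=\mathrm{argmax}_\ell\,\hat m_\ell(x),\qquad
\hat m_\ell(x)=\frac{\sum_{i\in N_n(x)}R_i\,\bI(A_i=\ell)/\pi_\ell(X_i)}{\sum_{i\in N_n(x)}\bI(A_i=\ell)/\pi_\ell(X_i)},
\end{equation}
where $0/0=0$ and any measurable choice of maximizer is allowed. The value $\Vcal(d_n^{CNN})$ is computed with the data held fixed, so it is a random variable.

\subsection{Theoretical Properties}
\begin{definition}
Estimated regimes $d_n$ are weakly consistent if $\Vcal(d_n)\to\Vcal(d^*)$ in probability, and strongly consistent if this convergence is almost sure.
\end{definition}

As in \citet{Zhou2017}, the word universal refers to all distributions that meet the following assumptions.
\begin{enumerate}
\item[(A1)] For some $\zeta>0$, every $\pi_\ell$ is at least $\zeta$ on the support of $\mu$.
\item[(A2)] The outcome $R$ is integrable.
\item[(A3)] Ties in distance have probability zero: $P(\|X_1-X\|=\|X_2-X\|)=0$ for independent $X,X_1,X_2$ with law $\mu$.
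\end{enumerate}
By Fubini's theorem, (A3) says that $\|X-x\|$ has a continuous distribution function for $\mu$-almost every $x$. We do not need the covariate space to be compact.

\begin{theorem}\label{thm:main}
Let the distribution of $(X,A,R)$ satisfy (A1)--(A3). If $k\to\infty$ and $k/n\to0$, then
\begin{equation*}
\Vcal(d_n^{CNN})\to\Vcal(d^*)\quad\text{almost surely.}
\end{equation*}
\end{theorem}

This contains all three assertions of Theorem 2.2 in \citet{Zhou2017}. Their two statements of strong consistency, for $k/\log n\to\infty$ and for bounded $R$, are special cases. Weak consistency follows because almost sure convergence implies convergence in probability. The proof is in Appendix \ref{app:proof}. A remark after it shows that (A3) can also be dropped when ties are averaged as in \citet{Stone1977}, which is the version of the regime that Zhou and Kosorok use in practice.

\section{Discussion}
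The proof of \citet{Zhou2017} quotes six lemmas on nearest neighbors, numbered C.2--C.7 there. Two of them make up the deterministic covering bound, which we keep and prove in Lemma \ref{lem:balls}(b). The other four are no longer needed. They are the convergence of the $k$th neighbor to the query point, Stone's inequality for expectations over neighbors, and the two lemmas of \citet{Devroye1994} on random regions. The separate proof of weak consistency disappears as well. Convergence in measure also deals with the random denominator in \eqref{eq:rule} at no cost, since it passes to quotients, whereas $L_1$ convergence need not.

Assumptions (A1) and (A2) serve only to make the weighted outcomes well defined and integrable. It would suffice that $\pi_\ell(X)>0$ almost surely and $\bE|R^*(\ell)|<\infty$ for each $\ell$.

Theorem \ref{thm:main}, like the original theorem, is a statement about the value. We make no claim about almost sure $L_1$ convergence of $\hat m_\ell$. The rate of convergence in \citet{Zhou2017} is a separate result under stronger assumptions, and we do not revisit it.

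\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{APPENDIX~{\csname the#1\endcsname}.\hspace*{1em}}
\makeatother

\vspace{30pt}
\noindent\textbf{\LARGE APPENDIX}

\vspace{10pt}
\noindent Appendix \ref{app:proof} proves Theorem \ref{thm:main}. Appendix \ref{app:background} states McDiarmid's inequality and proves the two facts about balls that we use. Apart from these, we rely only on basic measure theory and the strong law of large numbers. Throughout, $\|f\|_1=\int|f|\,d\mu$, and $f_n\to f$ \emph{in measure} means that $\mu\{|f_n-f|>\epsilon\}\to0$ for every $\epsilon>0$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
We first reduce the theorem to convergence in measure. Put $U_\ell=\bI(A=\ell)/\pi_\ell(X)$. By (A1) and (A2), $U_\ell$ and $RU_\ell$ are integrable, and
\begin{equation}\label{eq:ipw}
\bE(U_\ell\mid X)=1,\qquad \bE(RU_\ell\mid X)=m_\ell(X).
\end{equation}
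In particular, $G=\max_\ell|m_\ell|$ is $\mu$-integrable.

\begin{lemma}\label{lem:value}
For any data sequence along which $\hat m_\ell\to m_\ell$ in measure for every $\ell$, we have $\Vcal(d_n^{CNN})\to\Vcal(d^*)$.
\end{lemma}
\begin{proof}
Let $\Delta_n=\max_\ell|\hat m_\ell-m_\ell|$. The loss $m_{d^*(x)}(x)-m_{d_n^{CNN}(x)}(x)$ is at most $2\Delta_n(x)$, because $d_n^{CNN}(x)$ maximizes $\hat m_\ell(x)$. It is also at most $2G(x)$. Hence, for every $\epsilon>0$,
\begin{equation*}
0\leq\Vcal(d^*)-\Vcal(d_n^{CNN})\leq2\epsilon+2\int_{\{\Delta_n>\epsilon\}}G\,d\mu.
\end{equation*}
The integral tends to zero, since $G$ is integrable and $\mu\{\Delta_n>\epsilon\}\to0$.
\end{proof}

Let $Y$ be any integrable function of $(X,A,R)$, let $Y_i$ be its value at the $i$th observation, and let $\eta_Y(x)=\bE(Y\mid X=x)$. Write $S_{x,r}$ for the closed ball with center $x$ and radius $r$. For $0<t<1$, define the nonrandom ball
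\begin{equation}\label{eq:ball}
B_t(x)=\{z\in\bR^p:\mu(S_{x,\|z-x\|})\leq t\}.
\end{equation}
Lemma \ref{lem:balls} shows that, for almost every $x$, this ball has probability $t$ and shrinks to $x$ as $t\to0$. It also shows that $\mu\{x:z\in B_t(x)\}\leq\gamma t$ for every $z$, where $\gamma$ depends only on $p$. We compare the nearest neighbor average with the average over this ball:
\begin{equation*}
K_nY(x)=\frac1k\sum_{i\in N_n(x)}Y_i,\qquad
H_{n,t}Y(x)=\frac1{nt}\sum_{i=1}^nY_i\,\bI\big(X_i\in B_t(x)\big).
\end{equation*}
Both are linear in $Y$.

\begin{lemma}\label{lem:fixed}
If $t=t_n\to0$ and $nt\to\infty$, then $\|H_{n,t}Y-\eta_Y\|_1\to0$ almost surely.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:balls}(b), whatever the data are, the $i$th term of $H_{n,t}Y$ has $L_1$ norm
\begin{equation}\label{eq:term}
\frac{|Y_i|}{nt}\,\mu\{x:X_i\in B_t(x)\}\leq\frac{\gamma|Y_i|}{n}.
\end{equation}

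Suppose first that $\eta_Y$ is continuous and that $|Y|$ and $|\eta_Y|$ are bounded by some $M>0$. By Lemma \ref{lem:balls}(a), for almost every $x$, the mean of $H_{n,t}Y(x)$ is the $\mu$-average of $\eta_Y$ over $B_t(x)$, which tends to $\eta_Y(x)$, and its variance is at most $M^2/(nt)$, which tends to zero. So $\bE|H_{n,t}Y(x)-\eta_Y(x)|$ tends to zero, and it is at most $2M$. By Fubini's theorem and dominated convergence, $\Phi_n=\|H_{n,t}Y-\eta_Y\|_1$ satisfies $\bE\Phi_n\to0$. By \eqref{eq:term}, changing one observation changes $\Phi_n$ by at most $2\gamma M/n$. Theorem \ref{thm:mcdiarmid} gives
\begin{equation*}
P(\Phi_n-\bE\Phi_n\geq\epsilon)\leq\exp\{-n\epsilon^2/(2\gamma^2M^2)\},
\end{equation*}
so $\Phi_n\to0$ almost surely by the Borel--Cantelli lemma.

For general $Y$ and $\epsilon>0$, take a bounded truncation $T$ of $Y$ with $\bE|Y-T|<\epsilon$, and a bounded continuous $g$ with $\|g-\eta_T\|_1<\epsilon$. Then $Y'=T-\eta_T(X)+g(X)$ is bounded, $\eta_{Y'}=g$, and $\bE|Y-Y'|<2\epsilon$. By \eqref{eq:term} applied to $Y-Y'$, and Jensen's inequality,
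\begin{equation*}
\|H_{n,t}Y-\eta_Y\|_1\leq\frac\gamma n\sum_{i=1}^n|Y_i-Y_i'|+\|H_{n,t}Y'-\eta_{Y'}\|_1+\bE|Y-Y'|.
\end{equation*}
By the strong law of large numbers and the first case, the right-hand side converges almost surely to $(\gamma+1)\bE|Y-Y'|<2(\gamma+1)\epsilon$. Let $\epsilon\to0$ along a sequence.
\end{proof}

The next lemma passes from the nonrandom balls to the nearest neighbors.

\begin{lemma}\label{lem:knn}
If $k\to\infty$ and $k/n\to0$, then, almost surely, $K_nY\to\eta_Y$ in measure.
\end{lemma}
\begin{proof}
By linearity we may assume $Y\geq0$. Fix $0<\delta<1$, and for large $n$ write $B^\pm$ and $H^\pm$ for $B_t$ and $H_{n,t}$ at $t=(1\pm\delta)k/n$. Let $E_n$ be the set of $x$ at which, for both signs,
\begin{equation*}
|H^\pm1(x)-1|<\delta/2\qquad\text{and}\qquad|H^\pm Y(x)-\eta_Y(x)|<\delta/2.
\end{equation*}
Lemma \ref{lem:fixed}, applied to the constant $1$ and to $Y$, and Markov's inequality show that $\mu(E_n)\to1$ almost surely.

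Let $x\in E_n$. The ball $B^\pm(x)$ contains exactly $(1\pm\delta)k\,H^\pm1(x)$ observations. Since $(1-\delta)(1+\delta/2)<1<(1+\delta)(1-\delta/2)$, there are fewer than $k$ in $B^-(x)$ and more than $k$ in $B^+(x)$. Both balls are centered at $x$. So the $k$ nearest neighbors include every observation in $B^-(x)$, and all lie in $B^+(x)$. As $Y\geq0$,
\begin{equation}\label{eq:squeeze}
(1-\delta)H^-Y(x)\leq K_nY(x)\leq(1+\delta)H^+Y(x).
\end{equation}
Thus $|K_nY-\eta_Y|\leq\delta(1+\eta_Y)$ on $E_n$. It follows that, almost surely, for all $\epsilon>0$,
\begin{equation*}
\limsup_{n\to\infty}\mu\{|K_nY-\eta_Y|>\epsilon\}\leq\mu\{\delta(1+\eta_Y)>\epsilon\}.
\end{equation*}
The right-hand side tends to zero as $\delta\to0$ along a sequence.
\end{proof}

By Lemma \ref{lem:knn} and \eqref{eq:ipw}, almost surely, $K_n(RU_\ell)\to m_\ell$ and $K_nU_\ell\to1$ in measure for every $\ell$. Since $\mu$ is a probability measure, the quotient $\hat m_\ell=K_n(RU_\ell)/K_nU_\ell$ then converges to $m_\ell$ in measure. Lemma \ref{lem:value} now gives Theorem \ref{thm:main}. \qed

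\medskip
REMARK: The following extension is not needed for Theorem \ref{thm:main}. Call a function of $z$ a \emph{cutoff} at $x$ if it has the form
\begin{equation*}
\bI(\|z-x\|<r)+\theta\,\bI(\|z-x\|=r),\qquad r\geq0,\quad0\leq\theta\leq1.
\end{equation*}
Stone's treatment of ties replaces $\bI(i\in N_n(x))$ in \eqref{eq:rule} by $v(X_i)$, where $v$ is a cutoff at $x$ with $\sum_iv(X_i)=k$. For this regime Theorem \ref{thm:main} holds without (A3).

To see this, make the same replacement in $K_n$. In $H_{n,t}$, replace $\bI(z\in B_t(x))$ by the cutoff $w_t(x,z)$ in which $r$ is the least radius with $\mu(S_{x,r})\geq t$, and $\theta$ is the least value giving $\int w_t(x,z)\,\mu(dz)=t$. For $x$ in the support of $\mu$, this radius tends to zero with $t$. If $w_t(x,z)>0$, the open ball about $x$ of radius $\|z-x\|$ has probability at most $t$. The first inequality in \eqref{eq:cone} below is strict when $b>0$. So the proof of Lemma \ref{lem:balls}(b), with open balls and with the vertex removed from each cone, gives $\mu\{x\neq z:w_t(x,z)>0\}\leq\gamma t$. Also $w_t(z,z)\mu\{z\}\leq t$. Hence $\int w_t(x,z)\,\mu(dx)\leq(\gamma+1)t$, and the proof of Lemma \ref{lem:fixed} applies with $\gamma+1$ in place of $\gamma$.

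Finally, of any two cutoffs at $x$, one dominates the other everywhere. For $x\in E_n$, the cutoffs $w^\pm$ at levels $(1\pm\delta)k/n$ satisfy $\sum_iw^-(x,X_i)<\sum_iv(X_i)<\sum_iw^+(x,X_i)$. This forces $w^-(x,\cdot)\leq v\leq w^+(x,\cdot)$, which gives \eqref{eq:squeeze}. The rest of the proof is unchanged.

\section{Background on concentration and balls}\label{app:background}
We use the bounded differences inequality in the following form.

\begin{theorem}[\citealp{McDiarmid1989}]\label{thm:mcdiarmid}
Let $Z_1,\ldots,Z_n$ be independent, and let $\Phi=f(Z_1,\ldots,Z_n)$, where the real measurable function $f$ changes by at most $c>0$ when any one argument is changed. Then, for every $\epsilon>0$,
\begin{equation*}
P(\Phi-\bE\Phi\geq\epsilon)\leq\exp\{-2\epsilon^2/(nc^2)\}.
\end{equation*}
\end{theorem}

The last lemma concerns the balls in \eqref{eq:ball}. The map $(x,z)\mapsto\mu(S_{x,\|z-x\|})$ is Borel by Fubini's theorem, so the sets involved are Borel. Part (b) is due to \citet{Devroye1985}; see also \citet[Lemma 11.1]{Devroye1996}. We include the classical cone argument.

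\begin{lemma}\label{lem:balls}
(a) Under (A3), for $\mu$-almost every $x$, we have $\mu(B_t(x))=t$ for all $0<t<1$, and the radius of $B_t(x)$ tends to zero as $t\to0$.

(b) There is a $\gamma$, depending only on $p$, such that $\mu\{x:z\in B_t(x)\}\leq\gamma t$ for all $z\in\bR^p$ and $0<t<1$.
\end{lemma}
\begin{proof}
(a) Almost every $x$ lies in the support of $\mu$ and is such that the distribution function $F(r)=\mu(S_{x,r})$ of $\|X-x\|$ is continuous. For such $x$, $F(\|X-x\|)$ is uniform on $[0,1]$, so $\mu(B_t(x))=t$. For each $r>0$ we have $F(r)>0$, and $B_t(x)\subset S_{x,r}$ once $t<F(r)$.

(b) By compactness, the unit sphere is covered by a finite number $\gamma$ of closed subsets of diameter less than $1$. The rays from $z$ with directions in one of these sets form a closed cone, and the $\gamma$ cones cover $\bR^p$. If $x=z+au$ and $y=z+bv$, where the unit vectors $u,v$ belong to the same set and $0\leq b\leq a$, then
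\begin{equation}\label{eq:cone}
\|x-y\|^2=(a-b)^2+ab\|u-v\|^2\leq(a-b)^2+ab\leq a^2=\|x-z\|^2.
\end{equation}
Let $Q$ be a nonempty compact subset of $\{x:z\in B_t(x)\}$ lying in one cone, and let $x$ be a point of $Q$ farthest from $z$. By \eqref{eq:cone}, $Q\subset S_{x,\|z-x\|}$, and this ball has probability at most $t$ because $z\in B_t(x)$. By inner regularity of $\mu$, the part of $\{x:z\in B_t(x)\}$ in each cone has probability at most $t$. Sum over the cones.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chaudhuri and Dasgupta(2014)]{Chaudhuri2014}
Chaudhuri, K. and Dasgupta, S. (2014), ``Rates of convergence for nearest neighbor classification,'' in \emph{Advances in Neural Information Processing Systems 27}.

\bibitem[Collomb(1980)]{Collomb1980}
Collomb, G. (1980), ``Estimation de la r\'egression par la m\'ethode des $k$ points les plus proches avec noyau: quelques propri\'et\'es de convergence ponctuelle,'' in \emph{Statistique non Param\'etrique Asymptotique}, Lecture Notes in Mathematics 821, Springer, 159--175.

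\bibitem[Devroye and Gy\"orfi(1985)]{Devroye1985}
Devroye, L. and Gy\"orfi, L. (1985), \emph{Nonparametric Density Estimation: The $L_1$ View}, Wiley.

\bibitem[Devroye et~al.(1994)]{Devroye1994}
Devroye, L., Gy\"orfi, L., Krzy\.zak, A., and Lugosi, G. (1994), ``On the strong universal consistency of nearest neighbor regression function estimates,'' \emph{Annals of Statistics}, 22, 1371--1385.

\bibitem[Devroye et~al.(1996)]{Devroye1996}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996), \emph{A Probabilistic Theory of Pattern Recognition}, Springer.

\bibitem[Gy\"orfi(1991)]{Gyorfi1991}
Gy\"orfi, L. (1991), ``Universal consistencies of a regression estimate for unbounded regression functions,'' in \emph{Nonparametric Functional Estimation and Related Topics}, ed. G. Roussas, Kluwer, 329--338.

\bibitem[Gy\"orfi et~al.(2026)]{Gyorfi2026}
Gy\"orfi, L., Pestov, V. G., Walk, H., and Weiss, R. (2026), ``On $k$-nearest-neighbor regression in metric spaces,'' arXiv:2610.41896.

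\bibitem[Kumari and Pestov(2024)]{Kumari2024}
Kumari, S. and Pestov, V. G. (2024), ``Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II,'' arXiv:2305.17282.

\bibitem[McDiarmid(1989)]{McDiarmid1989}
McDiarmid, C. (1989), ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics, 1989}, Cambridge University Press, 148--188.

\bibitem[Moore and Yackel(1977)]{Moore1977}
Moore, D. S. and Yackel, J. W. (1977), ``Consistency properties of nearest neighbor density function estimators,'' \emph{Annals of Statistics}, 5, 143--154.

\bibitem[Qian and Murphy(2011)]{Qian2011}
Qian, M. and Murphy, S. A. (2011), ``Performance guarantees for individualized treatment rules,'' \emph{Annals of Statistics}, 39, 1180--1210.

\bibitem[Stone(1977)]{Stone1977}
Stone, C. J. (1977), ``Consistent nonparametric regression,'' \emph{Annals of Statistics}, 5, 595--620.

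\bibitem[Zhao(1987)]{Zhao1987}
Zhao, L. C. (1987), ``Exponential bounds of mean error for the nearest neighbor estimates of regression functions,'' \emph{Journal of Multivariate Analysis}, 21, 168--178.

\bibitem[Zhao et~al.(2012)]{Zhao2012}
Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012), ``Estimating individualized treatment rules using outcome weighted learning,'' \emph{Journal of the American Statistical Association}, 107, 1106--1118.

\bibitem[Zhou and Kosorok(2017)]{Zhou2017}
Zhou, X. and Kosorok, M. R. (2017), ``Causal nearest neighbor rules for optimal treatment regimes,'' arXiv:1711.08451.

\end{thebibliography}

\end{document}
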